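\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathrm T}}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\cond}{cond}

\begin{document}
\title{A Coordinatewise Convergence Proof for Distributed Generalized Nash Equilibrium Seeking in Strongly Monotone Games With Bounded Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained convergence proof for the synchronous and asynchronous generalized Nash equilibrium seeking algorithms of Li, Ran, Zheng, Li, Hu, Li and Huang. The hypotheses are those used in their proof: the pseudogradient is globally Lipschitz and strongly monotone, a Lagrange multiplier exists, the graph is connected, the delays are bounded, and the activation probabilities are fixed conditionally on the past and on the delayed data. Asynchrony is handled by an inequality for a single real sequence, which is summed over the coordinates. The game enters through a comparison of the lengths of the prediction and correction steps. No augmented state, delay-dependent Lyapunov function, operator splitting or block matrix inequality is needed. Under explicit playerwise bounds on the step-sizes and relaxation factors, which are weaker than the original ones, the asynchronous iterates converge almost surely and in mean, and the synchronous iterates converge with squared residual $o(1/k)$.
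\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} selfish players share a limited resource, both the cost and the feasible set of each player depend on what the others do. The natural solution concept is the generalized Nash equilibrium (GNE) \cite{FK}. Li \emph{et al.} \cite{Li} proposed two edge-based algorithms that compute a GNE over a network. In DPDP\_GNE all players update together. In ASY\_DPDP\_GNE one random player updates at a time, using outdated data. Their main result, \cite[Theorem 3]{Li}, is the convergence of the asynchronous algorithm, and \cite[Theorem 1]{Li} is its synchronous counterpart. This paper proves both more simply.

\subsection{Literature Review}

DPDP\_GNE is closely related to the primal-dual method of Latafat, Freris and Patrinos \cite{LFP}. That work already has edge-based constraints, Fej\'er monotonicity in a diagonal metric, and the two-block form of the step-size condition used below. The analyses in \cite{LFP,Li} rest on asymmetric forward-backward-adjoint splitting \cite{AFBA}. In \cite{Li}, a preconditioner is split into symmetric and skew parts, and a full $3\times3$ block matrix must then be shown to be positive definite.

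The standard analysis of random coordinate updates of a nonexpansive map with delays is that of ARock \cite{ARock}. It writes the delayed vector as the current one plus a set of past increments. It then stacks the recent iterates and builds a metric on the enlarged space in which the stack is stochastically Fej\'er monotone. This method is developed in \cite{HY,Wu}, invoked for games in \cite{YP,Cen}, and followed in \cite{Li}. The shortest complete proof that we know from earlier work consists of these two parts, the splitting analysis and the ARock analysis.

Several ideas used here are borrowed. Comparing a correction with a prediction is the mechanism of extragradient-type methods \cite{SS,Tseng}, and the cocoercive term is treated as in \cite{BD,LFP}. Weighting coordinates by inverse activation probabilities is standard when there are no delays \cite{IBCH,CP,LFP}. Estimating delay errors after summation over time goes back at least to \cite[Section 7.5]{BT}, and is made systematic in \cite[Lemma 3.5]{FJ}, where it is also applied to ARock. The last step of our proof is a finite-dimensional form of the stochastic Fej\'er argument \cite{RS,CP}. Agentwise parameter conditions for other delayed algorithms appear in \cite{LP,EHM}.

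\subsection{Contribution Statements}

We assume a globally Lipschitz, strongly monotone pseudogradient, the existence of a multiplier, a connected graph, bounded delays, and fixed conditional activation probabilities. The proof in \cite{Li} uses all of these, although three of them are not fully stated in its assumptions (see Section~\ref{sec:disc}). The contributions are as follows.

(1) Asynchrony is reduced to one dimension. Lemma~\ref{lem:scalar} concerns one real number that is updated with probability $p$ and read with delay at most $\varepsilon$. It is proved by expanding a square and using $2st\le s^2+t^2$. Summed over coordinates, it replaces the representation of the delayed vector, the enlarged space and its metric, that is, \cite[Lemmas 5 and 6, Theorem 2]{Li}.

(2) The iteration map is shown to be averaged without splitting it. The correction step is a weighted shift of the prediction step, so its squared length has no cross terms. This replaces \cite[Lemmas 3 and 4]{Li}.

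(3) The parameter range of \cite{Li} is covered and enlarged. Under the step-size condition of Assumption~\ref{as:step}, it suffices that the relaxation factor $\eta_i$ and activation probability $p_i$ of each player satisfy $0<\eta_i(1+2\varepsilon\sqrt{p_i})\le1$. The factors need not be proportional to $1/p_i$, and several players may be active at once.

\subsection{Organization}

Section~\ref{sec:game} states the game and Section~\ref{sec:alg} recalls the algorithms. Section~\ref{sec:conv} proves convergence and compares the results with \cite{Li}. Section~\ref{sec:concl} concludes. The three lemmas are proved in Appendices~\ref{app:local}--\ref{app:scalar}. Appendix~\ref{app:extra}, which the convergence proof does not use, recovers two intermediate estimates of \cite{Li}.

\subsection{Notations}

The Euclidean and spectral norms are written $\|\cdot\|$. For a positive definite $V$, let $\langle y,z\rangle_V=\langle y,Vz\rangle$ and $\|y\|_V^2=\langle y,y\rangle_V$, and let $\cond(V)$ be its condition number. For a nonempty closed convex set $\mathcal C$, let $\mathcal P_{\mathcal C}$ be the projection and $N_{\mathcal C}$ the normal cone, which is empty outside $\mathcal C$. For $t>0$,
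\begin{equation}\label{eq:proj}
\bar y=\mathcal P_{\mathcal C}(y-tg)\iff t^{-1}(y-\bar y)-g\in N_{\mathcal C}(\bar y).
\end{equation}
Normal cones are monotone: $\langle y-y',v-v'\rangle\ge0$ if $v\in N_{\mathcal C}(y)$ and $v'\in N_{\mathcal C}(y')$. We also use Doob's theorem \cite[Section 4.2]{Dur}: a supermartingale bounded below by an integrable random variable converges almost surely (a.s.) to a finite limit.

\section{Game Formulation and Development}\label{sec:game}

Player $i\in\mathcal V=\{1,\dots,m\}$ chooses $x_i\in\Omega_i\subseteq\R^{n_i}$. Write $x=(x_i,x_{-i})\in\R^n$ and $\Omega=\prod_i\Omega_i$. Given $A_i\in\R^{q\times n_i}$ and $b_i\in\R^q$, the feasible set is
\[
\mathcal X=\Big\{x\in\Omega:\ \sum\nolimits_i(A_ix_i-b_i)\le0\Big\}.
\]
Player $i$ has the cost $f_i:\R^n\to\R$. A point $x^*\in\mathcal X$ is a GNE if $f_i(x^*)\le f_i(x_i,x_{-i}^*)$ for all $i$ and all $x_i$ with $(x_i,x_{-i}^*)\in\mathcal X$.

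\begin{assumption}\label{as:convex}
Each $\Omega_i$ is nonempty, compact and convex. Each $f_i$ is differentiable in $x_i$, and $f_i(\cdot,x_{-i})$ is convex for $x\in\mathcal X$.
\end{assumption}

\subsection{Variational Inequality Formulation}

Let $F(x)=\col\{\nabla_{x_i}f_i(x)\}_{i=1}^m$ be the pseudogradient. The associated variational inequality asks for $x^*\in\mathcal X$ with
\begin{equation}\label{eq:vi}
\langle F(x^*),y-x^*\rangle\ge0\quad\text{for all }y\in\mathcal X.
\end{equation}
Its Karush-Kuhn-Tucker system, with multiplier $u_g\in\R^q$, is
\begin{equation}\label{eq:kkt}
\begin{aligned}
-\nabla_{x_i}f_i(x)-A_i\T u_g&\in N_{\Omega_i}(x_i),\quad i\in\mathcal V,\\
\sum\nolimits_i(A_ix_i-b_i)&\in N_{\R^q_+}(u_g).
\end{aligned}
\end{equation}

\begin{assumption}\label{as:F}
(i) $F$ is $L_F$-Lipschitz and $\mu$-strongly monotone on $\R^n$, with $\mu>0$. (ii) The system \eqref{eq:kkt} has a solution.
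\end{assumption}

With $\ell=L_F^2/\mu$, part (i) gives
\begin{equation}\label{eq:coco}
\langle x-y,F(x)-F(y)\rangle\ge\ell^{-1}\|F(x)-F(y)\|^2.
\end{equation}

\subsection{Local Equilibrium Condition}

\begin{assumption}\label{as:graph}
The communication graph $(\mathcal V,\mathcal E)$ is connected and undirected.
\end{assumption}

Let $\mathcal N_i$ be the set of neighbors of $i$, and let $E_{ij}=I$ for $i<j$ and $E_{ij}=-I$ for $i>j$. Player $i$ owns $x_i$, a multiplier $u_i\in\R^q$, and a vector $w_{(i,j),i}\in\R^q$ for each $j\in\mathcal N_i$. Here $(i,j)$ and $(j,i)$ denote the same edge. The local condition of \cite{Li} requires, for all players and all edges,
\begin{equation}\label{eq:local}
\begin{gathered}
-\nabla_{x_i}f_i(x)-A_i\T u_i\in N_{\Omega_i}(x_i),\\
A_ix_i-b_i-\sum\nolimits_{j\in\mathcal N_i}E_{ij}w_{(i,j),i}\in N_{\R^q_+}(u_i),\\
u_i=u_j,\qquad w_{(i,j),i}=w_{(i,j),j}.
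\end{gathered}
\end{equation}

\begin{lemma}\label{lem:local}
Let Assumptions \ref{as:convex}--\ref{as:graph} hold. Then \eqref{eq:local} has a solution. For every solution, $x$ is the unique solution of \eqref{eq:vi} and is a GNE.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\section{Distributed Algorithms for Seeking GNE}\label{sec:alg}

\subsection{Synchronous Algorithm}

Fix positive step-sizes $\tau_i$, $\sigma_i$ and $\kappa_{(i,j)}$. From the state $U=\col\{x,u,w\}$, player $i$ computes the \emph{prediction}
\begin{equation}\label{eq:pred}
\begin{aligned}
\bar w_{(i,j),i}&=\tfrac12\big(w_{(i,j),i}+w_{(i,j),j}\big)\\
&\quad+\tfrac12\kappa_{(i,j)}(E_{ij}u_i+E_{ji}u_j),\\
\bar u_i&=\mathcal P_{\R^q_+}\Big(u_i+\sigma_i(A_ix_i-b_i)\\
&\qquad\qquad-\sigma_i\sum\nolimits_{j\in\mathcal N_i}E_{ij}\bar w_{(i,j),i}\Big),\\
\bar x_i&=\mathcal P_{\Omega_i}\big(x_i-\tau_i(\nabla_{x_i}f_i(x)+A_i\T\bar u_i)\big),
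\end{aligned}
\end{equation}
followed by the \emph{correction}
\begin{equation}\label{eq:corr}
\begin{aligned}
x_i^+&=\bar x_i,\\
u_i^+&=\bar u_i+\sigma_iA_i(\bar x_i-x_i),\\
w_{(i,j),i}^+&=\bar w_{(i,j),i}+\kappa_{(i,j)}E_{ij}(\bar u_i-u_i).
\end{aligned}
\end{equation}
Put $\bar U=\col\{\bar x,\bar u,\bar w\}$, $TU=\col\{x^+,u^+,w^+\}$ and $R=\mathrm{Id}-T$. The maps $T$ and $R$ are continuous. DPDP\_GNE \cite[Algorithm 1]{Li} is the iteration $U_{k+1}=TU_k$.

\subsection{Asynchronous Algorithm}

Fix any initial point $U_0$, and set $U_k=U_0$ for $k<0$. Let $[U]_i$ be the part of $U$ owned by player $i$. Let $\chi_i^k$ be $1$ if this player is active at iteration $k$, and $0$ otherwise. Active players evaluate \eqref{eq:pred} and \eqref{eq:corr} at a delayed state $\hat U_k$ and relax with factors $\eta_i>0$:
\begin{equation}\label{eq:async}
[U_{k+1}]_i=[U_k]_i-\eta_i\chi_i^k[R\hat U_k]_i,\qquad i\in\mathcal V.
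\end{equation}
ASY\_DPDP\_GNE \cite[Algorithm 2]{Li} is the case of exactly one active player per iteration. As in \cite{Li}, let $\mathcal Z_k$ be the $\sigma$-algebra generated by $U_0,\hat U_0,\dots,U_k,\hat U_k$. Write $\E_k=\E(\cdot\mid\mathcal Z_k)$.

\begin{assumption}\label{as:async}
(i) There is an integer $\varepsilon\ge0$ such that each scalar coordinate of $\hat U_k$ equals the same coordinate of one of $U_k,\dots,U_{k-\varepsilon}$. (ii) There are constants $p_i>0$ such that $\E_k\chi_i^k=p_i$ for all $i$ and $k$.
\end{assumption}

\section{Convergence Results}\label{sec:conv}

\subsection{Convergence of DPDP\_GNE}

Reading \eqref{eq:corr} from top to bottom shows that $TU=U$ if and only if $\bar U=U$. By \eqref{eq:proj} and the first formula of \eqref{eq:pred}, this is equivalent to \eqref{eq:local}. Thus Lemma~\ref{lem:local} describes the fixed-point set $\fix(T)$ and shows that it is nonempty.

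Let $\Gamma$, $\Sigma$ and $W$ be the diagonal matrices that multiply $x_i$, $u_i$ and $w_{(i,j),i}$ by $\tau_i$, $\sigma_i$ and $\kappa_{(i,j)}$, respectively. Put
\[
S=\blkdiag\{\Gamma^{-1},\Sigma^{-1},W^{-1}\},\quad d_i=\sum\nolimits_{j\in\mathcal N_i}\kappa_{(i,j)}.
\]
The matrix $S$ is called $T_S$ in \cite{Li}.

\begin{assumption}\label{as:step}
For every player $i$,
\[
\tau_i\big(\ell/2+\sigma_i\|A_i\|^2\big)<1\quad\text{and}\quad\sigma_id_i<1.
\]
\end{assumption}

Let $\theta\in(0,1)$ be such that $\theta^2$ is the largest of these $2m$ numbers, and put $a=(1-\theta)/(1+\theta)>0$.

\begin{lemma}\label{lem:T}
Let Assumptions \ref{as:convex}, \ref{as:F}(i) and \ref{as:step} hold. For all $U$ and $Z$,
\begin{equation}\label{eq:R}
2\langle U-Z,RU-RZ\rangle_S\ge(1+a)\|RU-RZ\|_S^2.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:T}.
\end{proof}

\begin{theorem}\label{thm:sync}
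Let Assumptions \ref{as:convex}--\ref{as:graph} and \ref{as:step} hold, and let $U_{k+1}=TU_k$. For every $Z\in\fix(T)$,
\begin{equation}\label{eq:fejer}
\|U_{k+1}-Z\|_S^2\le\|U_k-Z\|_S^2-a\|U_{k+1}-U_k\|_S^2.
\end{equation}
The iterates converge to a point $\col\{x^*,u^*,w^*\}\in\fix(T)$, where $x^*$ solves \eqref{eq:vi} and is a GNE. Moreover, $\|U_{k+1}-U_k\|_S^2$ is $o(1/k)$ and is at most $\|U_0-Z\|_S^2/(a(k+1))$.
\end{theorem}
\begin{proof}
Since $T=\mathrm{Id}-R$, inequality \eqref{eq:R} says that
\[
\|TU-TZ\|_S^2\le\|U-Z\|_S^2-a\|RU-RZ\|_S^2.
\]
This gives \eqref{eq:fejer}. Applied to $U_k$ and $U_{k+1}$, it also shows that $s_k=\|RU_k\|_S^2$ is nonincreasing. By \eqref{eq:fejer}, $a\sum_ks_k\le\|U_0-Z\|_S^2$. The rates follow from $(k+1)s_k\le\sum_js_j$ and $ks_k\le2\sum_{j\ge k/2}s_j$. The iterates are bounded, so they have a cluster point $U^*$, and $RU^*=0$ by continuity. Taking $Z=U^*$ in \eqref{eq:fejer} gives $U_k\to U^*$. Lemma~\ref{lem:local} identifies $x^*$.
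\end{proof}

\subsection{Convergence of ASY\_DPDP\_GNE}

Each scalar coordinate of \eqref{eq:async} has the form
\begin{equation}\label{eq:scalar}
y_{k+1}=y_k-\lambda\chi_kg_k,\qquad\hat y_k\in\{y_k,\dots,y_{k-\varepsilon}\},
\end{equation}
with $y_k=y_0$ for $k<0$. The next lemma does not depend on how $g_k$ is produced.

\begin{lemma}\label{lem:scalar}
Let $y_k,\hat y_k,g_k$ be real, square integrable and $\mathcal Z_k$-measurable. Suppose that \eqref{eq:scalar} holds with $\lambda>0$, $\chi_k\in\{0,1\}$ and $\E_k\chi_k=p>0$. Put $\delta_k=\lambda g_k^2+2|\hat y_k-y_k||g_k|$. Then, for all $z\in\R$ and $k,K\ge0$,
\begin{gather}
\frac{\E_k(y_{k+1}-z)^2}{p\lambda}\le\frac{(y_k-z)^2}{p\lambda}-2(\hat y_k-z)g_k+\delta_k,\label{eq:s1}\\
\sum_{k<K}\E\delta_k\le\lambda(1+2\varepsilon\sqrt p)\sum_{k<K}\E g_k^2.\label{eq:s2}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:scalar}.
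\end{proof}

The coefficient of $(\hat y_k-z)g_k$ in \eqref{eq:s1} is the same for every coordinate. Because $S$ is diagonal, these terms can be added up to form the inner product in \eqref{eq:R}. Let $Q$ be the diagonal matrix obtained from $S$ by dividing the entries of player $i$ by $p_i\eta_i$.

\begin{theorem}\label{thm:async}
Let Assumptions \ref{as:convex}--\ref{as:step} hold, and suppose that
\begin{equation}\label{eq:rho}
\rho:=\max_i\ \eta_i\big(1+2\varepsilon\sqrt{p_i}\big)<1+a.
\end{equation}
Then the iterates \eqref{eq:async} converge a.s.\ and in mean to a random point $U^*=\col\{x^*,u^*,w^*\}$ of $\fix(T)$. The component $x^*$ is the unique solution of \eqref{eq:vi} and is a GNE.
\end{theorem}
\begin{proof}
Put $r_k=R\hat U_k$ and let $Z\in\fix(T)$. Up to any given time there are finitely many patterns of activations and delays. Hence each $U_k$, $\hat U_k$ and $r_k$ takes finitely many values and is square integrable.

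Apply Lemma~\ref{lem:scalar} to each coordinate, multiply by the corresponding entry of $S$, and add. Let $e_k\ge0$ be the resulting weighted sum of the terms $\delta_k$. Since $RZ=0$, Lemma~\ref{lem:T} gives $2\langle\hat U_k-Z,r_k\rangle_S\ge(1+a)\|r_k\|_S^2$. Therefore
\begin{equation}\label{eq:step}
\E_k\|U_{k+1}-Z\|_Q^2\le\|U_k-Z\|_Q^2-(1+a)\|r_k\|_S^2+e_k
\end{equation}
and $\sum_{k<K}\E e_k\le\rho\sum_{k<K}\E\|r_k\|_S^2$. Take expectations in \eqref{eq:step} and sum over $k<K$:
\begin{multline}\label{eq:sum}
\E\|U_K-Z\|_Q^2+(1+a-\rho)\sum_{k<K}\E\|r_k\|_S^2\\
\le\|U_0-Z\|_Q^2.
\end{multline}
Thus $\sum_k\|r_k\|_S^2$ and $\sum_ke_k$ are integrable. Almost surely, then, $r_k\to0$, so $U_{k+1}-U_k\to0$ and $\hat U_k-U_k\to0$. On this event every cluster point of $\{U_k\}$ lies in $\fix(T)$, by continuity of $R$.

By \eqref{eq:step}, $\|U_k-Z\|_Q^2-\sum_{j<k}e_j$ is a supermartingale, and it is bounded below by $-\sum_je_j$. By Doob's theorem, $\|U_k-Z\|_Q^2$ converges a.s. Apply this to finitely many fixed points whose affine hull contains $\fix(T)$. The function $Z\mapsto\|U_k-Z\|_Q^2-\|Z\|_Q^2$ is affine. Hence, outside a single null set, $\|U_k-Z\|_Q^2$ converges for all $Z\in\fix(T)$.

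Consequently, almost every trajectory is bounded and has a cluster point $U^*\in\fix(T)$. The sequence $\|U_k-U^*\|_Q$ converges and has a subsequence tending to $0$, so $U_k\to U^*$. By \eqref{eq:sum} the iterates are bounded in mean square, hence uniformly integrable, so they also converge in mean. Lemma~\ref{lem:local} identifies $x^*$.
\end{proof}

It remains to check the parameters of \cite{Li}. After rearrangement, \cite[Assumption 5]{Li} requires constants $\alpha_i\in(0,1)$ with
\begin{equation}\label{eq:Listep}
\begin{gathered}
\sigma_id_i<\tfrac9{16}(1-\alpha_i)^2,\\
\tau_i\Big(\frac\ell2+\frac{4\sigma_i(1+\sigma_id_i)\|A_i\|^2}{1-\alpha_i}\Big)<1-\alpha_i.
\end{gathered}
\end{equation}
With $\tilde p=\min_ip_i/\cond(S)$, the relaxation rule of \cite[Lemma 6 and Theorem 2]{Li} is
\begin{equation}\label{eq:Lieta}
\eta_i=\frac{\eta}{mp_i},\qquad\beta:=\frac1\eta-\frac{2\varepsilon}{m\sqrt{\tilde p}}-\frac1{m\tilde p}>0.
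\end{equation}

\begin{corollary}[{\cite[Theorems 1 and 3]{Li}}]
Let Assumptions \ref{as:convex}--\ref{as:graph} and \eqref{eq:Listep} hold. Then the conclusions of Theorem~\ref{thm:sync} hold for DPDP\_GNE. If Assumption~\ref{as:async} and \eqref{eq:Lieta} also hold, then those of Theorem~\ref{thm:async} hold for ASY\_DPDP\_GNE.
\end{corollary}
\begin{proof}
Condition \eqref{eq:Listep} implies Assumption~\ref{as:step} term by term. Since $p_i\ge\tilde p$, condition \eqref{eq:Lieta} gives
\[
\eta_i(1+2\varepsilon\sqrt{p_i})=\frac\eta{mp_i}+\frac{2\varepsilon\eta}{m\sqrt{p_i}}\le1-\eta\beta<1.\qedhere
\]
\end{proof}

\begin{remark}
For $\eta_i=\eta/(mp_i)$, condition \eqref{eq:rho} is the ARock bound for an averaged map; compare \cite{ARock} and \cite[Theorem 3]{Cen}. The scalar argument also allows other choices. For example, $\eta_i=1/(1+2\varepsilon)$ is admissible whatever the probabilities $p_i$ are.
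\end{remark}

\subsection{Discussions}\label{sec:disc}

Three hypotheses that the proofs in \cite{Li} rely on have been made explicit above.

\emph{1) Existence of a multiplier}: The analysis in \cite{Li} starts from a fixed point of $T$. By Appendix~\ref{app:local}, one exists exactly when Assumption~\ref{as:F}(ii) holds. Feasibility alone is not enough. Let each $\Omega_i\subset\R^2$ be the closed unit disc centered at $(0,1)$, and take $A_i=(0,1)$, $b_i=0$ and $f_i=\frac12\|x_i\|^2+x_{i,1}$. Then $\mathcal X=\{0\}$, and the first coordinate of the first line of \eqref{eq:kkt} reads $-1=0$. So $T$ has no fixed point.

\emph{2) Domain of the pseudogradient bounds}: These bounds are stated on $\mathcal X$ in \cite[Assumption 2]{Li}, but the proof of \cite[Lemma 4]{Li} applies them on $\R^n$. The iterates can leave $\mathcal X$, and bounds on $\mathcal X$ do not suffice even for DPDP\_GNE. Take two neighbors with $\Omega_i=[-1,1]$, $A_i=(1,-1)\T$, $b_i=0$ and $f_i=\frac12x_i^2+M(x_1+x_2)^2$. On $\mathcal X$ we have $F(x)=x$ for every $M$. Fix any common step-sizes $\tau,\sigma$, take $M\ge1/\tau$, and start from $w=0$, $x_i=1$, $u_i=(2\sigma,2\sigma)$. Then $\bar w$ stays $0$, and $(x_i,u_i)$ alternates between its initial value and $(-1,(\sigma,3\sigma))$.

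\emph{3) Activations and delays}: The activations are only declared independent of one another in \cite[Assumption 6]{Li}. The proof of \cite[Lemma 6]{Li} uses the probabilities $p_i$ conditionally on $\mathcal Z_k$, which is Assumption~\ref{as:async}(ii). This allows delays that depend on earlier activations. Neither proof covers a delayed state $\hat U_k$ that depends on which player is active at iteration $k$.

\section{Conclusion}\label{sec:concl}

Under Assumptions \ref{as:convex}--\ref{as:step}, the convergence of ASY\_DPDP\_GNE comes down to comparing two numbers. Per unit of squared residual, the iteration map supplies a decrease of $1+a$. Random activation and delay cost each coordinate of player $i$ at most $\eta_i(1+2\varepsilon\sqrt{p_i})$. The argument applies to any continuous map on a Euclidean space that has a fixed point and satisfies \eqref{eq:R} in a diagonal metric. It does not directly cover nondiagonal metrics such as those in \cite{Wu,Cen}.

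\appendices

\section{Proof of Lemma \ref{lem:local}}\label{app:local}
\begin{proof}
Suppose that \eqref{eq:local} holds. By connectivity all $u_i$ equal one vector $u_g$. Sum the second line over $i$. The edge terms cancel and $N_{\R^q_+}(u_g)$ is a convex cone, so \eqref{eq:kkt} holds.

Conversely, let $(x,u_g)$ solve \eqref{eq:kkt}, and put $s=\sum_i(A_ix_i-b_i)$. Consider the linear map that sends a family $(v_{(i,j)})$, with one vector per edge, to $(\sum_{j\in\mathcal N_i}E_{ij}v_{(i,j)})_{i}$. By connectivity, the kernel of its adjoint is $\{u:u_1=\dots=u_m\}$. Its range therefore consists of all families with sum zero, and so contains $(A_ix_i-b_i-s/m)_i$. Take a preimage $v$, and set $w_{(i,j),i}=w_{(i,j),j}=v_{(i,j)}$ and $u_i=u_g$. This solves \eqref{eq:local}, because $s/m\in N_{\R^q_+}(u_g)$.

Finally, \eqref{eq:kkt} gives $x\in\Omega$, $u_g\ge0$, $s\le0$ and $\langle u_g,s\rangle=0$. Thus $x\in\mathcal X$, and for $y\in\mathcal X$,
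\begin{align*}
\langle F(x),y-x\rangle&\ge-\Big\langle u_g,\sum\nolimits_iA_i(y_i-x_i)\Big\rangle\\
&=-\Big\langle u_g,\sum\nolimits_i(A_iy_i-b_i)\Big\rangle\ge0.
\end{align*}
So $x$ solves \eqref{eq:vi}. For $y=(y_i,x_{-i})\in\mathcal X$, convexity gives $f_i(y)-f_i(x)\ge\langle F(x),y-x\rangle\ge0$, so $x$ is a GNE. Two solutions $x,x'$ of \eqref{eq:vi} satisfy $\langle F(x)-F(x'),x-x'\rangle\le0$, and hence coincide by strong monotonicity.
\end{proof}

\section{Proof of Lemma \ref{lem:T}}\label{app:T}
\begin{proof}
Let $A=\blkdiag\{A_i\}$ and $b=\col\{b_i\}$, and define $\Pi$ by $(\Pi u)_{(i,j),i}=E_{ij}u_i$. Let $\mathcal D$ be the subspace on which $w_{(i,j),i}=w_{(i,j),j}$ for every edge, so that $\bar w=\mathcal P_{\mathcal D}(w+W\Pi u)$. Apply \eqref{eq:proj} to \eqref{eq:pred} for each player and each edge, and substitute \eqref{eq:corr}:
\begin{align*}
\Gamma^{-1}(x-x^+)-F(x)-A\T\bar u&\in N_\Omega(\bar x),\\
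\Sigma^{-1}(u-u^+)+A\bar x-b-\Pi\T\bar w&\in N_{\R_+^{mq}}(\bar u),\\
W^{-1}(w-w^+)+\Pi\bar u&\in N_{\mathcal D}(\bar w).
\end{align*}
Let $\Delta$ denote the value of a quantity at $U$ minus its value at $Z$. Put
\[
P=\Delta(U-\bar U),\quad C=\Delta(TU-\bar U),\quad r=RU-RZ,
\]
so that $r=P-C$. Use monotonicity of the three normal cones and add. The terms with $A$ and $\Pi$ cancel. With $\Delta\bar x=\Delta x-P_x$ and \eqref{eq:coco}, this leaves
\begin{align*}
\langle\Delta\bar U,r\rangle_S&\ge\langle\Delta\bar x,\Delta F\rangle\\
&\ge\ell^{-1}\|\Delta F\|^2-\|P_x\|\|\Delta F\|\ge-\tfrac\ell4\|P_x\|^2.
\end{align*}
Since $U-Z=\Delta\bar U+P$ and $2\langle P,r\rangle_S=\|r\|_S^2+\|P\|_S^2-\|C\|_S^2$,
\begin{equation}\label{eq:pc}
2\langle U-Z,r\rangle_S\ge\|r\|_S^2+\|P\|_S^2-\|C\|_S^2-\tfrac\ell2\|P_x\|^2.
\end{equation}
By \eqref{eq:corr}, $C=-\col\{0,\Sigma AP_x,W\Pi P_u\}$. Hence
\begin{equation}\label{eq:C}
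\|C\|_S^2=\sum\nolimits_i\sigma_i\|A_iP_{x_i}\|^2+\sum\nolimits_id_i\|P_{u_i}\|^2,
\end{equation}
and the definition of $\theta$ gives $\|C\|_S^2+\frac\ell2\|P_x\|^2\le\theta^2\|P\|_S^2$. In particular, $\|r\|_S\le(1+\theta)\|P\|_S$. The right side of \eqref{eq:pc} is therefore at least
\[
\|r\|_S^2+\frac{1-\theta^2}{(1+\theta)^2}\|r\|_S^2=(1+a)\|r\|_S^2.\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:scalar}}\label{app:scalar}
\begin{proof}
Since $\chi_k^2=\chi_k$,
\[
\E_k(y_{k+1}-z)^2=(y_k-z)^2-2p\lambda(y_k-z)g_k+p\lambda^2g_k^2.
\]
Divide by $p\lambda$ and write $y_k-z=(\hat y_k-z)-(\hat y_k-y_k)$ in the middle term. This gives \eqref{eq:s1}.

Set $g_j=\chi_j=0$ for $j<0$. By \eqref{eq:scalar}, $|\hat y_k-y_k|\le\lambda\sum_{l=1}^\varepsilon\chi_{k-l}|g_{k-l}|$, so
\[
2|\hat y_k-y_k||g_k|\le\lambda\sum_{l=1}^\varepsilon\Big(\frac{\chi_{k-l}\,g_{k-l}^2}{\sqrt p}+\sqrt p\,g_k^2\Big).
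\]
Take expectations, use $\E(\chi_jg_j^2)=p\,\E g_j^2$, and sum over $k<K$. Each $l$ contributes at most $2\lambda\sqrt p\sum_{k<K}\E g_k^2$, which gives \eqref{eq:s2}.
\end{proof}

\section{The Intermediate Estimates of Li et al.}\label{app:extra}

The following two estimates are not needed above. They are derived to show that their constants are not lost.

\emph{1) Averagedness}: Under \eqref{eq:Listep}, \cite[Lemma 4]{Li} is \eqref{eq:R} with $\alpha=\min_i\alpha_i$ in place of $a$. Note that \eqref{eq:Listep} stays true when each $\alpha_i$ is lowered to $\alpha$. For $0<t\le1-\alpha$ we have $1+\alpha+\alpha^2/t\le1/t$, so Young's inequality gives, in any inner product norm,
\[
\alpha\|v-c\|^2+\|c\|^2\le(\alpha+t)\|v\|^2+t^{-1}\|c\|^2.
\]
Apply this to $(P_u,C_u)$ with $t=(1-\alpha)/4$ and to $(P_w,C_w)$ with $t=1-\alpha$, in the norms induced by $S$. The two sums in \eqref{eq:C} are the squared norms of $C_u$ and $C_w$, and $C_x=0$. Using \eqref{eq:Listep} and $\frac14+\frac9{16}<1$, we obtain
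\[
\alpha\|r\|_S^2+\|C\|_S^2+\tfrac\ell2\|P_x\|^2\le\|P\|_S^2.
\]
Now \eqref{eq:pc} gives the claim. Hence, under \eqref{eq:Listep}, both theorems also hold with $\alpha$ in place of $a$.

\emph{2) The augmented inequality}: Assume also \eqref{eq:Lieta}, and put $h=\eta/m$ and $D_k=U_k-U_{k+1}$. Then $Q=S/h$ and $\E_k\|D_k\|_S^2\le h^2\|r_k\|_S^2/\tilde p$. The quantity studied in \cite[Theorem 2]{Li} is
\[
\Phi_k=\|U_k-Z\|_S^2+\sqrt{\tilde p}\sum_{l=1}^\varepsilon(\varepsilon+1-l)\|D_{k-l}\|_S^2.
\]
From $k$ to $k+1$, the sum changes by $\varepsilon\|D_k\|_S^2-\sum_{l=1}^\varepsilon\|D_{k-l}\|_S^2$. Young's inequality in each coordinate gives
\[
he_k\le h^2\Big(\frac1{\tilde p}+\frac{\varepsilon}{\sqrt{\tilde p}}\Big)\|r_k\|_S^2+\sqrt{\tilde p}\sum_{l=1}^\varepsilon\|D_{k-l}\|_S^2.
\]
Multiplying \eqref{eq:step} by $h$ and dropping the term with $a$ now yields
\[
\E_k\Phi_{k+1}\le\Phi_k-\frac\beta m\|\eta r_k\|_S^2,
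\]
which is the inequality of \cite[Theorem 2]{Li}. The a.s.\ convergence of $\Phi_k$ follows from that of $U_k$.

\end{document}
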